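# Exact tensor recovery beyond the spectral barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potechin and Steurer showed that a degree-4 sum-of-squares program recovers an incoherent orthogonal 3-tensor of rank $r$ on $\mathbb R^n$ from $r\cdot\tilde O(n^{1.5})$ random entries. We show that their spectral certificates require $\Omega(rn^{1.5})$ linear measurements, however these are chosen, but that the program itself does not. For every $r\le n^{0.99}$ we construct $rn^{1.5}/\exp((\log n)^{1/7})$ measurements, independent of the tensor, from which the same program recovers it exactly.

The main step is a general reduction. Any real identity that writes $\|y\|^2\|z\|^2$ with $\kappa$ times fewer squares than monomials saves a factor of about $\sqrt\kappa$ in measurements. We also settle a question of Potechin and Steurer about matrix representations of cross terms.

## 1 Introduction

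Low-rank matrices can be reconstructed from a nearly optimal number of linear observations by one fixed convex program, nuclear norm minimization [Gro11, Rec11]. For 3-tensors, the natural tractable substitute is a sum-of-squares relaxation of the nuclear norm [BM16]. Potechin and Steurer [PS17] proved that its degree-4 version recovers incoherent orthogonal tensors of rank $r$ from $r\cdot\tilde O(n^{1.5})$ random entries. Kivva and Potechin [KP20] obtained the same rate for random overcomplete tensors.

Such tensors have only $O(rn)$ parameters, and Potechin and Steurer conjecture that for random entries the gap is inherent. They contrast this with *tensor sensing*, where the measurements may be designed, and where an algebraic decoder built for its measurements needs only $O(r^2n)$ of them [FS12]. This raises the question of whether their program can also profit from designed measurements.

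There are reasons to expect that it cannot. Choosing the entries does not help: given fewer than $n^{1.5}$ entries of the all-ones tensor, the program prefers the completion by zeros to the true tensor. Moreover, on Gaussian tensors, degree-4 sum-of-squares improves on spectral bounds by at most logarithmic factors [HSS15]. We know of no earlier measurements for which the program was shown to succeed below $rn^{1.5}$.

In this work, we construct measurements that beat $rn^{1.5}$ by more than any power of $\log n$. We also show that the certificates of [PS17] cannot prove such a result.

### 1.1 Results

A tensor $X\in(\mathbb R^n)^{\otimes3}$ is *orthogonal of rank $r$* if $X=\sum_{i\le r}\lambda_i\,u_i\otimes v_i\otimes w_i$ with $\lambda_i>0$ and orthonormal sets $\{u_i\},\{v_i\},\{w_i\}$. We write $X_0=\sum_i u_i\otimes v_i\otimes w_i$. A *measurement* is a tensor $A$, and it reveals $\langle A,X\rangle$. The program of [PS17] is recalled as Algorithm 4.1.

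**Theorem 1.1 (main).** *For all large $n$ and all $r\le n^{0.99}$, there is a distribution over sets of at most*
$$r\,n^{1.5}\exp\big(-(\log n)^{1/7}\big)$$
*measurements such that, for every orthogonal tensor $X$ of rank $r$, Algorithm 4.1 outputs $X$ with probability $1-n^{-\omega(1)}$.*

For a tensor $T$ with slices $T_a$, put $\nu(T)=\|\sum_aT_a\otimes T_a^{\top}\|^{1/2}$. The degree-4 certificates of [PS17] lie in the span of the measurements and satisfy $\langle T,X_0\rangle=r$ and $\nu(T)^2\le1.01$.

**Theorem 1.2 (spectral barrier).** *Let $L\subseteq(\mathbb R^n)^{\otimes 3}$ be any subspace of dimension $m$. Let the three orthonormal sets be independent and uniformly random. The probability that some $T\in L$ satisfies $\langle T,X_0\rangle=r$ and $\nu(T)^2\le K$ is at most $Km/(rn^{1.5})$.*

A *composition formula* is a real bilinear map $H:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R^N$ with $\|H(y,z)\|^2=\|y\|^2\|z\|^2$. Its *size* is $d_1d_2$ and its *gain* is $d_1d_2/N$. Theorem 1.1 comes from the following reduction.

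**Theorem 1.3.** *Let $n$ be large and $r\le n^{0.99}$. If there is a composition formula of size at most $n^{0.001}$ and gain $\kappa\ge1$, then the conclusion of Theorem 1.1 holds with $rn^{1.5}(\log n)^8/\sqrt\kappa$ measurements.*

Finally, Potechin and Steurer ask whether bounds on $\nu(A)$ and $\nu(B)$ force the cross term $\sum_aA_a\otimes B_a^\top$ to have some matrix representation of small norm. They do not, and we determine the loss up to a factor of 2. Here a matrix $M$ *represents* the polynomial $\langle y\otimes z,M(y\otimes z)\rangle$.

**Theorem 1.4.** *If $A,B\in(\mathbb R^n)^{\otimes3}$ have $\nu(A),\nu(B)\le1$, then $\sum_a\langle y,A_az\rangle\langle y,B_az\rangle$ has a representation of spectral norm at most $\sqrt n$. If $n$ is a square, there are such $A,B$ for which every representation has norm at least $\sqrt n/2$.*

Our measurements are dense, so Theorem 1.1 is consistent with the conjecture about random entries. It concerns the power of one fixed relaxation and does not compete with decoders tailored to their measurements. The saving is $n^{o(1)}$. By Theorem 1.3, real formulas of polynomial gain would lower the exponent $1.5$ itself, but we do not construct such formulas here.

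## 2 Techniques

**Where does $n^{1.5}$ come from?** A certificate in a low-dimensional space must have large Frobenius norm in order to correlate with $X_0$. A spectral bound prevents this.

*Proof of Theorem 1.2.* View $T$ as an $n$-by-$n^2$ matrix. Then $T^\top T$ has rank at most $n$, and its entries are a rearrangement of those of $\sum_aT_a\otimes T_a^\top$. Hence
$$\|T\|_F^2=\operatorname{tr}T^\top T\le\sqrt n\,\|T^\top T\|_F\le n^{1.5}\nu(T)^2 .$$
Let $\Pi_L$ be the projector onto $L$. If $T$ is as in the theorem, then $r\le\|T\|_F\|\Pi_LX_0\|_F$, so $\|\Pi_LX_0\|_F^2\ge r^2/(Kn^{1.5})$. Since $\mathbb E\|\Pi_LX_0\|_F^2=rm/n^3$, Markov's inequality finishes the proof. ∎

**One-sided certificates.** For a tensor of format $n_1\times n_2\times n_3$, the same argument gives $\|T\|_F^2\le\sqrt{n_1n_2n_3}\,\nu(T)^2$. However, recovery only needs $\|y\|^2\|z\|^2-\|T(y,z)\|^2$ to be a sum of squares, and this condition tolerates large negative eigenvalues. A composition formula $H$ satisfies it trivially, while $\|H\|_F^2=\sqrt\kappa\cdot\sqrt{Nd_1d_2}$.

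**From one tensor to a set of measurements.** We need a whole subspace of such tensors. We show that the advantage of $H$ survives a Kronecker product with any tensor that obeys a spectral bound (Lemma 5.1). Our measurements are randomly rotated Kronecker products of $H$ with Gaussian tensors.

We then build a certificate by the golfing scheme of [Gro11, Rec11], as [PS17] do. By Theorem 1.2 its errors cannot be small spectrally. We therefore measure them in a norm defined directly by sum-of-squares proofs.

**Which formulas can we use?** The classical formulas of Hurwitz and Radon (see [Sha00]) have logarithmic gain, which is too small for Theorem 1.3. Hrubeš [Hru24] obtained polynomial gain with complex coefficients, but complex squares do not certify inequalities. Section 6 supplies real formulas that suffice.

There we follow Hrubeš in tensoring an orthonormal representation with anticommuting matrices. That orthonormal bases can beat rank bounds over $\mathbb F_2$ was observed in [LMM+12]. Our bases adapt the quantum circuits for OR of Høyer–Špalek [HS05] and Takahashi–Tani [TT16], and the catalytic rotations of Kim [Kim25].

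## 3 Preliminaries

For polynomials, $p\preceq q$ means that $q-p$ is a sum of squares. A degree-4 pseudo-expectation $\tilde{\mathbb E}$ is a linear functional on polynomials of degree at most 4 that is nonnegative on squares and has $\tilde{\mathbb E}1=1$. "With high probability" means with probability $1-n^{-\omega(1)}$.

We identify $T\in\mathbb R^{n_1}\otimes\mathbb R^{n_2}\otimes\mathbb R^{n_3}$ with an operator $\mathbb R^{n_2}\otimes\mathbb R^{n_3}\to\mathbb R^{n_1}$. We write $\|T\|$ for its spectral norm and $T(y,z)$ for $T(y\otimes z)$. The Kronecker product $S\boxtimes T$ is the 3-tensor obtained by tensoring mode by mode.

The partial transpose $M^\Gamma_{jk,j'k'}=M_{jk',j'k}$ represents the same polynomial as $M$. Up to a permutation of columns, $(A^\top B)^\Gamma=\sum_aA_a\otimes B_a^\top$. Thus $\nu(T)^2=\|(T^\top T)^\Gamma\|$ and $\nu(S\boxtimes T)=\nu(S)\nu(T)$.

Define
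$$\|T\|_{\rm sos}=\min\{\lambda\ge0:\ \|T(y,z)\|^2\preceq\lambda^2\|y\|^2\|z\|^2\}.$$
This is a norm, because $\|p+q\|^2\preceq(\lambda+\mu)(\|p\|^2/\lambda+\|q\|^2/\mu)$ for $\lambda,\mu>0$. For unit vectors $x,y,z$ and matrices $A,B,C$, the definition gives
$$\langle T,x\otimes y\otimes z\rangle\le\|T\|_{\rm sos}\le\min\{\|T\|_F,\nu(T)\},\tag{3.1}$$
$$\|(A\otimes B\otimes C)T\|_{\rm sos}\le\|A\|\|B\|\|C\|\,\|T\|_{\rm sos}.\tag{3.2}$$

We use four standard facts. See [DS01] for the first two and [Tro15] for the others.

- **(F1)** For $p\ge q$, all singular values of a standard Gaussian $p$-by-$q$ matrix are within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.
- **(F2)** A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\lambda t$ with probability at most $e^{-t^2/2}$.
- **(F3)** For $p$-by-$q$ matrices $B_i$ and independent standard Gaussians $g_i$, we have $\mathbb E\|\sum g_iB_i\|\le\sigma\sqrt{2\log(p+q)}$, where $\sigma^2=\max\{\|\sum B_iB_i^\top\|,\|\sum B_i^\top B_i\|\}$.
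- **(F4)** If independent random orthogonal projectors $\Pi_j$ on $\mathbb R^n$ have $\|\sum\mathbb E\Pi_j\|\le1$, then $\Pr[\|\sum\Pi_j\|\ge t]\le n(e/t)^t$ for $t\ge1$.

## 4 Tensor sensing algorithm

> **Algorithm 4.1** ([PS17], with general measurements).
> **Input:** measurements $A_1,\dots,A_m$ and the values $\langle A_i,X\rangle$.
> **Operation:** Among degree-4 pseudo-expectations with $\langle A_i,\tilde{\mathbb E}\,x\otimes y\otimes z\rangle=\langle A_i,X\rangle$ for all $i$, minimize $\tilde{\mathbb E}(\|x\|^2+\|y\|^2\|z\|^2)$. Output $\tilde{\mathbb E}\,x\otimes y\otimes z$.

Let $L$ be the span of the measurements. Let $P_1,P_2,P_3,P_0$ be the orthogonal projectors onto the spans of the tensors $x\otimes v_i\otimes w_i$, $\ u_i\otimes y\otimes w_i$, $\ u_i\otimes v_i\otimes z$, and $u_i\otimes v_i\otimes w_i$, respectively. Here $i\le r$ and $x,y,z$ are arbitrary. The projector onto the sum $\mathcal T$ of these spaces is $P=P_1+P_2+P_3-2P_0$.

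**Definition 4.2.** The space $L$ *admits a certificate* if $P(L)=\mathcal T$ and some $T\in L$ satisfies $PT=X_0$ and $\|T-X_0\|_{\rm sos}\le1/8$.

**Theorem 4.3.** *If $L$ admits a certificate, then Algorithm 4.1 outputs $X$.*

**Theorem 4.4.** *Under the hypotheses of Theorem 1.3, the span of the $O(rn^{1.5}(\log n)^{7.5}/\sqrt\kappa)$ measurements of Section 4.2 admits a certificate with high probability.*

These two theorems give Theorem 1.3.

### 4.1 Certificates imply exact recovery

The next lemma takes the place of the cross-term estimates in [PS17].

**Lemma 4.5.** *If $PS=0$ and $\|S\|_{\rm sos}\le1/4$, then $\|X_0+S\|_{\rm sos}\le1$.*

*Proof.* Choose coordinates with $u_i=v_i=w_i=e_i$, and let $\Sigma=\|y\|^2\|z\|^2-\sum_{i\le r}y_i^2z_i^2$. Then
$$\|(X_0+S)(y,z)\|^2=\|y\|^2\|z\|^2-\Sigma+2\sum_{i\le r}y_iz_i\langle y,S_iz\rangle+\|S(y,z)\|^2.$$
For $i\le r$, the slice $S_i$ has norm at most $1/4$, and its $i$-th row and column vanish. Write $y_{-i}$ for $y$ with coordinate $i$ set to zero. The cross term equals
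$$2\sum_{i\le r}\langle z_iy_{-i},S_i\,y_iz_{-i}\rangle\preceq\tfrac14\sum_{i\le r}\big(z_i^2\|y_{-i}\|^2+y_i^2\|z_{-i}\|^2\big)\preceq\tfrac12\Sigma .$$

For the last term, let $\sigma_1,\dots,\sigma_r$ be independent random signs, and let $\sigma_j=0$ for $j>r$. Put $y'_j=(1+\sigma_j)y_j$ and $z'_j=(1-\sigma_j)z_j$. Since $S(e_i,e_i)=0$ for $i\le r$, we have $S(y,z)=\mathbb E\,S(y',z')$. Hence
$$\|S(y,z)\|^2\preceq\mathbb E\|S(y',z')\|^2\preceq\tfrac1{16}\mathbb E\|y'\|^2\|z'\|^2\preceq\tfrac14\Sigma .$$
The lemma follows because $\Sigma$ is a sum of squares. ∎

*Proof of Theorem 4.3.* Let $\Lambda=\sum\lambda_i$. The distribution that picks $(\sqrt\Lambda u_i,v_i,\sqrt\Lambda w_i)$ with probability $\lambda_i/\Lambda$ is feasible and has value $2\Lambda$.

Let $X'$ be the third moment of any feasible solution of value at most $2\Lambda$. If $\|S\|_{\rm sos}\le1$, then $2\langle x,S(y,z)\rangle\preceq\|x\|^2+\|y\|^2\|z\|^2$, so $\langle S,X'\rangle\le\Lambda$. By Lemma 4.5, we may take $S=T+\eta(\mathrm{Id}-P)X'$ for a small $\eta>0$.

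Since $T\in L$, we have $\langle T,X'\rangle=\langle T,X\rangle=\Lambda$. Therefore $\eta\|(\mathrm{Id}-P)X'\|_F^2\le0$. So $X'-X$ lies in $\mathcal T\cap L^\perp$, which is zero because $P(L)=\mathcal T$. ∎

### 4.2 Constructing the measurements

We first pass to a well-conditioned part of the given formula.

**Lemma 4.6.** *There is a tensor $H$ of format $h_1\times h_2\times h_3$ with $h_1\le h_2h_3\le n^{0.001}$ and $\|H\|_{\rm sos}\le1$, such that $\gamma=\|H\|_F^2/\sqrt{h_1h_2h_3}$ satisfies*
$$\max\{\kappa,\|H\|^2\}\le\gamma^2\log n.$$

*Proof.* Let $h_2=d_1$ and $h_3=d_2$. The formula has at most $N$ nonzero squared singular values, and they sum to $h_2h_3$. Those below $\kappa/2$ contribute at most half of the sum. Put $b=\log_2(h_2h_3)+2$. Then for some $\lambda\ge\kappa/2$, those in $[\lambda,2\lambda)$ have sum $\tau\ge h_2h_3/(2b)$.

Let $H$ be the formula followed by projection onto the corresponding left singular space. This space has dimension $h_1\le\tau/\lambda$. Hence $\gamma^2=\tau^2/(h_1h_2h_3)\ge\lambda/(2b)$. Both $\kappa$ and $\|H\|^2$ are at most $2\lambda\le4b\gamma^2\le\gamma^2\log n$. ∎

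Let $h=h_1h_2h_3$. After padding with zeros, we may assume that $h$ divides $n$. This is harmless: restricting the program to the original coordinates shrinks the feasible set and keeps the solution used in the proof of Theorem 4.3.

Put $n_k=n/h_k$ and
$$c=h/\|H\|_F^2=\sqrt h/\gamma,\qquad m_0=\lceil rn^{1.5}(\log n)^3/\gamma\rceil,\qquad J=\lceil(\log n)^3\rceil .$$

To draw a *batch*, choose independent Haar-random orthogonal maps $O_k:\mathbb R^n\to\mathbb R^{h_k}\otimes\mathbb R^{n_k}$ for $k=1,2,3$. For tensors $G$ of format $n_1\times n_2\times n_3$, define the linear map
$$\Phi G=(O_1\otimes O_2\otimes O_3)^\top(H\boxtimes G).$$
The batch consists of $\Phi G_1,\dots,\Phi G_{m_0}$, where the $G_i$ are independent standard Gaussian tensors.

A *round* consists of $J$ independent batches. We use $K=\lceil2\log_2n\rceil$ independent rounds. The total number of measurements is $KJm_0=O(rn^{1.5}(\log n)^{7.5}/\sqrt\kappa)$.

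Each round defines an operator with range in $L$,
$$RE=\frac{c}{Jm_0}\sum_{A\text{ in the round}}\langle A,E\rangle A .$$
We prove the following estimate in Section 5.

**Theorem 4.7.** *Fix a tensor $E$ whose fibers in each mode span at most $r$ dimensions. With high probability,*
$$\|RE-E\|_{\rm sos}\le o(1)\cdot\big(\nu(E)+\|E\|_F/\sqrt r\big),$$
*where the $o(1)$ term and the probability bound do not depend on $E$.*

### 4.3 Constructing the certificate

**Lemma 4.8.** *Every tensor $E$ satisfies $\|PE\|_{\rm sos}\le5\|E\|_{\rm sos}$. Every fixed $E\in\mathcal T$ satisfies $\|RE-E\|_{\rm sos}\le0.01\|E\|_{\rm sos}$ with high probability.*

*Proof.* Each $F=P_kE$ has the form $\sum_{i\le r}a_i\otimes b_i\otimes c_i$, where two of the three families are orthonormal. By (3.1), the vectors of the third family have length at most $\|E\|_{\rm sos}$. In particular $\|F\|_F\le\sqrt r\|E\|_{\rm sos}$.

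If $a_i=u_i$, then $(F^\top F)^\Gamma=\sum_i(b_i\otimes c_i)(b_i\otimes c_i)^\top$, and the vectors $b_i\otimes c_i$ are orthogonal. Otherwise
$$(F^\top F)^\Gamma=\sum_{i,j}\langle a_i,a_j\rangle(v_i\otimes w_j)(v_j\otimes w_i)^\top,$$
which is a weighted permutation matrix. In both cases $\nu(F)\le\|E\|_{\rm sos}$. Now apply (3.1) and Theorem 4.7 to the four parts of $P$. ∎

*Proof of Theorem 4.4.* In this proof $\|\cdot\|$ denotes $\|\cdot\|_{\rm sos}$. Let $R_1,\dots,R_K$ be the operators of the rounds. For $E\in\mathcal T$, set $E^{(0)}=E$ and $E^{(j)}=P(\mathrm{Id}-R_j)E^{(j-1)}$. Define linear maps
$$\mathcal GE=\sum_{j=1}^KR_jE^{(j-1)}\in L,\qquad\mathcal QE=E^{(K)}.$$
Telescoping gives $P\mathcal G=\mathrm{Id}-\mathcal Q$ on $\mathcal T$.

The operator $R_j$ is independent of $E^{(j-1)}$. So for fixed $E$, Lemma 4.8 gives with high probability $\|E^{(j)}\|\le20^{-j}\|E\|$ for all $j$, and
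$$\|\mathcal QE\|\le n^{-8}\|E\|,\qquad\|(\mathrm{Id}-P)\mathcal GE\|\le6\sum_j\|(R_j-\mathrm{Id})E^{(j-1)}\|\le0.07\|E\|.\tag{4.1}$$
By a union bound, (4.1) holds for $X_0$ and for all elements of a fixed orthonormal basis of $\mathcal T$. All of these tensors have norm at most 1, by (3.1).

It remains to correct the error term. The coefficients of any $E\in\mathcal T$ in this basis have absolute sum at most $n^{1.5}\|E\|_F\le n^3\|E\|$. Thus every $E\in\mathcal T$ satisfies $\|\mathcal QE\|\le n^{-5}\|E\|$ and $\|(\mathrm{Id}-P)\mathcal GE\|\le n^3\|E\|$. In particular $\mathrm{Id}-\mathcal Q$ is invertible, so $P(L)=\mathcal T$.

Let $E^*=(\mathrm{Id}-\mathcal Q)^{-1}X_0$ and $T=\mathcal GE^*$. Then $PT=X_0$ and $\|E^*-X_0\|\le2n^{-5}$. Therefore $\|T-X_0\|\le0.07+2n^{-2}\le1/8$. ∎

## 5 Sum-of-squares norm bounds

This section proves Theorem 4.7. We begin with two deterministic inequalities.

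### 5.1 Products and sums

**Lemma 5.1.** *All tensors $H,G$ satisfy $\|H\boxtimes G\|_{\rm sos}\le\sqrt3\,\|H\|_{\rm sos}\,\nu(G)$.*

*Proof.* Scale so that $\|H\|_{\rm sos}=1$. Then $\|y\|^2\|z\|^2-\|H(y,z)\|^2$ is a sum of squares, necessarily of bilinear forms. Append these forms to $H$ as new slices. By (3.2), we may therefore assume that $H$ is a composition formula.

Write the arguments of $H\boxtimes G$ as lists of vectors $Y=(y_j)$ and $Z=(z_k)$. Consider the two Gram matrices
$$U_{jk,j'k'}=\langle H(y_j,z_k),H(y_{j'},z_{k'})\rangle,\qquad V_{jk,j'k'}=\langle y_j\otimes z_k,\,y_{j'}\otimes z_{k'}\rangle .$$
Both have trace $\|Y\|^2\|Z\|^2$. The inner product of either with a constant positive semidefinite matrix is a sum of squares.

Polarizing the formula in both arguments gives $U+U^\Gamma=2V$. Let $M=(G^\top G)^\Gamma$, a symmetric matrix of norm $\nu(G)^2$. Then
$$\|(H\boxtimes G)(Y,Z)\|^2=\langle G^\top G,U\rangle=\langle M,U^\Gamma\rangle=2\langle M,V\rangle-\langle M,U\rangle\preceq3\|M\|\,\|Y\|^2\|Z\|^2.\qquad∎$$

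**Lemma 5.2.** *Fix a mode. Suppose that $\|D_j\|_{\rm sos}\le\lambda$ for $j\le J$, and that the fibers of $D_j$ in this mode lie in the range of an orthogonal projector $\Pi_j$. Let $t=\|\sum_j\Pi_j\|$. Then $\|\sum_jD_j\|_{\rm sos}\le\lambda\sqrt{Jt}$.*

*Proof.* In the first mode, the block matrix $[\Pi_1\cdots\Pi_J]$ has norm $\sqrt t$. So $\|\sum_jD_j(y,z)\|^2\preceq t\sum_j\|D_j(y,z)\|^2$, which suffices. In the second mode,
$$\Big\|\sum_jD_j(y,z)\Big\|^2\preceq J\sum_j\|D_j(\Pi_jy,z)\|^2\preceq J\lambda^2\sum_j\|\Pi_jy\|^2\|z\|^2\preceq Jt\lambda^2\|y\|^2\|z\|^2 .$$
The third mode is symmetric to the second. ∎

### 5.2 Structure of one batch

Write $E=(U_1\otimes U_2\otimes U_3)E_0$, where each $U_k$ is an $n$-by-$r$ isometry. Then $\nu(E_0)=\nu(E)$. Rearrange $O_kU_k$ into the $n_k$-by-$h_kr$ matrix
$$(A_k)_{j,(\alpha,i)}=\sqrt{h_k}\,(O_kU_k)_{(\alpha,j),i}.$$
By the definition of $\Phi$,
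$$\Phi^\top E=h^{-1/2}(A_1\otimes A_2\otimes A_3)(H\boxtimes E_0).\tag{5.1}$$

The matrix $O_kU_k$ is distributed as $Z(Z^\top Z)^{-1/2}$, where $Z$ has independent $N(0,1/n)$ entries. So $A_k$ is distributed as $Z'(\mathrm{Id}\otimes(Z^\top Z)^{-1/2})$, where the rearranged matrix $Z'$ has independent $N(0,1/n_k)$ entries. Since $h_kr/n_k\le n^{-0.008}$, (F1) gives with high probability
$$\|A_k^\top A_k-\mathrm{Id}\|\le\eta=O(n^{-0.004})\qquad(k=1,2,3).\tag{5.2}$$

The batch contributes $c\,\Phi S\Phi^\top E$ to the average $RE$, where $S=\frac1{m_0}\sum_i\langle G_i,\cdot\rangle G_i$. We split this contribution into the *signal* $D=c\,\Phi\Phi^\top E$ and the *noise* $c\,\Phi(S-\mathrm{Id})\Phi^\top E$.

### 5.3 Bounds on the noise

Let $\varphi(G)=\|H\boxtimes G\|_{\rm sos}=\|\Phi G\|_{\rm sos}$. Let $W=\mathbb E\varphi(G)$ for a standard Gaussian tensor $G$.

**Lemma 5.3.** $W^2=O\big(\sqrt{n^3\log n/h}\big)$.

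*Proof.* Put $f(G,G')=\sum_aG_a\otimes G_a'^\top$. By Lemma 5.1, $W^2\le3\,\mathbb E\|f(G,G)\|$. The mean of $f(G,G)$ is $n_1$ times a permutation matrix.

Let $G'$ be an independent copy of $G$. Jensen's inequality and the substitution $(G\pm G')/\sqrt2$ give
$$\mathbb E\|f(G,G)-\mathbb Ef(G,G)\|\le\mathbb E\|f(G,G)-f(G',G')\|\le2\,\mathbb E\|f(G,G')\| .$$
Conditioned on $G'$, (F3) applies with
$$\sigma^2=\max\Big\{n_3\Big\|\sum_aG_a'^\top G'_a\Big\|,\ n_2\Big\|\sum_aG'_aG_a'^\top\Big\|\Big\}.$$
Each $n_k$ is at most the product of the other two, so (F1) gives $\mathbb E\sigma^2=O(n_1n_2n_3)$. Finally, $n_1\le\sqrt{n_1n_2n_3}$ and $n_1n_2n_3=n^3/h$. ∎

Condition on $O_1,O_2,O_3$ satisfying (5.2). By (5.1), $\Phi^\top E=\rho F$ for a unit tensor $F$ and some $0\le\rho\le2\|E\|_F/\sqrt c$. Put $g_i=\langle G_i,F\rangle$. Then
$$(S-\mathrm{Id})F=\Big(\frac{\|g\|^2}{m_0}-1\Big)F+\frac{\|g\|}{m_0}\,G^\perp,$$
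where $G^\perp$ is a standard Gaussian in $F^\perp$.

Jensen's inequality gives $\mathbb E\varphi(G^\perp)\le W$. It also gives $\varphi(F')\le\sqrt{\pi/2}\,W$ for every unit tensor $F'$, so $\varphi$ is $2W$-Lipschitz. Apply (F1) to $g$ and (F2) to $G^\perp$, both with $t=\log n$. With high probability,
$$\varphi\big((S-\mathrm{Id})F\big)=O(W\log n/\sqrt{m_0}).$$
The squared sum-of-squares norm of the noise is therefore
$$O\Big(\frac{c\,\|E\|_F^2\,W^2\log^2n}{m_0}\Big)=O\Big(\frac{\|E\|_F^2\,n^{1.5}\log^{2.5}n}{\gamma\,m_0}\Big)=o(1)\cdot\frac{\|E\|_F^2}r .\tag{5.3}$$
By a union bound and the triangle inequality, the same bound holds for the average over the $J$ batches.

### 5.4 Bounds on the signal

Let $I$ be the tensor with $I(y,z)=y\otimes z$, so that $\nu(I)=1$. The tensor $H\boxtimes H\boxtimes E_0$ arises from $H\boxtimes I\boxtimes E_0$ by applying the operator $\mathrm{Id}\otimes H\otimes\mathrm{Id}$ in the first mode. Since $ch^{-1/2}=1/\gamma$, equations (3.2), (5.1), (5.2) and Lemmas 4.6 and 5.1 give
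$$\|D\|_{\rm sos}\le\gamma^{-1}(1+\eta)^{3/2}\sqrt3\,\|H\|\,\nu(E)\le2\sqrt{\log n}\;\nu(E).\tag{5.4}$$

Let $Q_k=U_kU_k^\top$. We split $D$ into the *inner part* $(Q_1\otimes Q_2\otimes Q_3)D$ and three *outer parts*. The $k$-th outer part applies $\mathrm{Id}-Q_k$ in mode $k$ and $Q_{k'}$ in each mode $k'<k$.

**The inner part.** Let $B_k^{\alpha\beta}$ be the $r$-by-$r$ blocks of $A_k^\top A_k$. Applying (5.1) to both $E$ and a test tensor shows that
$$(U_1\otimes U_2\otimes U_3)^\top D=\frac1{\|H\|_F^2}\sum_{\alpha,\beta}H_\alpha H_\beta\,\big(B_1^{\alpha_1\beta_1}\otimes B_2^{\alpha_2\beta_2}\otimes B_3^{\alpha_3\beta_3}\big)E_0,$$
where $\alpha,\beta$ range over index triples of $H$.

If every $A_k^\top A_k$ were the identity, this would equal $E_0$. Each block is within $\eta$ of that ideal value, and $\sum|H_\alpha H_\beta|\le h\|H\|_F^2$. By (3.2), the inner part is within $7h\eta\,\nu(E)=O(n^{-0.002})\nu(E)$ of $E$.

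**The outer parts.** The mode-$k$ fibers of the $k$-th outer part lie in the space
$$(\mathrm{Id}-Q_k)\,O_k^\top\big(\mathbb R^{h_k}\otimes\operatorname{range}A_k\big),$$
which has dimension at most $h_k^2r$. Composing $O_k$ with an orthogonal map that fixes the columns of $U_k$ leaves $A_k$ unchanged. So the law of this space is invariant under the orthogonal group of $\ker Q_k$. Its projector therefore has expectation of norm at most $h_k^2r/(n-r)\le1/J$.

By (F4), with high probability the $J$ projectors of a round have a sum of norm at most $\log n$. By Lemma 5.2 and (5.4), the average of the $k$-th outer parts has norm at most $2\nu(E)\log n/\sqrt J=o(1)\,\nu(E)$.

Thus the average signal is within $o(1)\,\nu(E)$ of $E$. Together with (5.3), this proves Theorem 4.7. ∎

## 6 Constructing composition formulas

**Theorem 6.1.** *For every $\ell=2^w\ge2$ there is a composition formula with gain $2^\ell$ and size $\exp(O(\ell^6w^6))$.*

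*Proof of Theorem 1.1.* Let $\ell$ be the largest power of two below $(\log n)^{0.15}$. The formula of Theorem 6.1 then has size $n^{o(1)}$. For large $n$ we have $2^{\ell/2}\ge(\log n)^8\exp((\log n)^{1/7})$. Apply Theorem 1.3. ∎

### 6.1 Protocols and gadgets

A *protocol* assigns an orthonormal basis $\{\alpha_a\}$ of $\mathbb C^s$ to each left input $x$, and an orthonormal basis $\{\beta_b\}$ of $\mathbb C^s$ to each right input $x'$. It also has an output $F(x,a;x',b)\in\mathbb F_2$. A tuple $(x,a;x',b)$ is *possible* if $\langle\alpha_a,\beta_b\rangle\ne0$.

The *cost* is $\log_2s$ plus the $\mathbb F_2$-rank of $F$, viewed as a matrix with rows $(x,a)$ and columns $(x',b)$. Rank is subadditive under sums and submultiplicative under entrywise products.

A *gadget* for a function $\theta(x,x')$ consists of two such assignments of bases, indexed by $t\in\{0,1\}$, and a function $F$ such that
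$$\langle\alpha^1_a,\beta^1_b\rangle=\theta\cdot(-1)^F\langle\alpha^0_a,\beta^0_b\rangle$$
for all tuples. Its cost is defined in the same way. Tensoring gadgets multiplies the functions $\theta$ and at most adds the costs.

**Lemma 6.2.** *A gadget for $\theta$ yields a protocol, at additional cost at most 3, whose output on possible tuples is 0 if $\theta=1$ and is 1 if $\theta=-1$.*

*Proof.* Use the bases $(\alpha^0_a,(-1)^\sigma\alpha^1_a)/\sqrt2$ and $(\beta^0_b,(-1)^\tau\beta^1_b)/\sqrt2$ of $\mathbb C^{2s}$, where $\sigma,\tau\in\mathbb F_2$. Their inner products are $\frac12\langle\alpha^0_a,\beta^0_b\rangle(1+\theta(-1)^{F+\sigma+\tau})$. Output $F+\sigma+\tau$. ∎

Let $\zeta=e^{2\pi i/\ell}$. Bits in exponents of $\zeta$ are read as the integers 0 and 1. Inner products are linear in the second argument, and $|v\rangle$ denotes a standard basis vector.

**Lemma 6.3.** *For input bits $p,q$ and any integer $k$, there is a gadget for $\zeta^{k(p\oplus q)}$ of cost at most $2w$.*

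*Proof.* For $v\in\mathbb Z_\ell$, let $\bar v\in\mathbb F_2^w$ be its binary expansion. For $a\in\mathbb Z_\ell$ and $b\in\mathbb F_2^w$, take
$$\alpha^t_a=|a+tp\rangle,\qquad\beta^t_b=\ell^{-1/2}\sum_{v\in\mathbb Z_\ell}(-1)^{b\cdot\bar v}\,\zeta^{k((1-2q)v+tq)}|v\rangle .$$
The ratio of the two inner products is $\zeta^{k(p+q-2pq)}(-1)^F$, where $F=b\cdot(\overline{a+p}+\bar a)$. ∎

**Lemma 6.4.** *If $f(x,x')\in\mathbb F_2$ has rank at most $\rho$, where $\rho\ge1$, then there is a gadget for $\zeta^f$ of cost $O(\ell\rho^3)$.*

*Proof.* Write $f=\sum_{i\le\rho}p_iq_i$, where $p$ depends on $x$ and $q$ on $x'$. On $V=\mathbb F_2^{\ell/2}$, let $g$ be the map that shifts the coordinates cyclically and then flips the first one.

The map $g^{\ell/2}$ flips every coordinate. Since $\ell$ is a power of two, all orbits of $g$ have length $\ell$. Hence there is a function $\chi$ on $V$, of modulus one, with $\chi(g^{-1}v)=\zeta\chi(v)$.

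Let $\delta(v)=v+gv$. For $u\in V^\rho$, write $q\cdot u=\sum_iq_iu_i\in V$. We work in the space with basis $V\times V^\rho$. For $a,e\in V^\rho$ and $b,c\in V$, take
$$\alpha^t_{a,c}=|V|^{-1/2}\sum_{v\in V}(-1)^{c\cdot v}\,\big|v,\ a+t\,p\otimes\delta(v)\big\rangle,$$
$$\beta^0_{b,e}=\beta^1_{b,e}=|V|^{-\rho/2}\sum_{u\in V^\rho}(-1)^{e\cdot u}\chi(b+q\cdot u)\,\big|b+q\cdot u,\ u\big\rangle .$$
These are orthonormal bases. In each family the distinct supports partition $V\times V^\rho$, and the vectors on one support form a Hadamard basis up to fixed phases.

Let $v_0=b+q\cdot a$. The supports of $\alpha^t_{a,c}$ and $\beta^t_{b,e}$ meet where $v=v_0+tf\,\delta(v)$, that is, where $g^{tf}v=v_0$. This equation has the unique solution $v_t=g^{-tf}v_0$. So the ratio of the two inner products is $\zeta^f(-1)^F$, with
$$F=c\cdot(v_0+v_1)+(p\cdot e)\cdot\delta(v_1).$$

Each coordinate of $v_0$ and of $p\cdot e$ has rank at most $\rho+1$. Each coordinate of $g^{\pm1}v$ is a coordinate of $v$ plus a constant. Since $v_1=v_0+f\,(v_0+g^{-1}v_0)$, the coordinates of $v_1$ and $\delta(v_1)$ have rank $O(\rho^2)$. Thus $F$ has rank $O(\ell\rho^3)$. ∎

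### 6.2 A protocol for equality

**Lemma 6.5.** *For bit strings of any fixed length less than $\ell$, there is a protocol of cost $O(\ell^5w^6)$ whose output on every possible tuple is 1 if $x=x'$ and 0 otherwise.*

*Proof.* Let $\Delta<\ell$ be the Hamming distance of the inputs. For each $0\le j<w$, tensoring Lemma 6.3 over the positions gives a gadget for $\zeta^{2^j\Delta}$. Apply Lemma 6.2 to each of these gadgets, and tensor the resulting bases. This produces outputs $f_0,\dots,f_{w-1}$ at total cost $\rho=O(\ell w^2)$.

Consider a possible tuple. If $\Delta=0$, then all $f_j$ vanish. Otherwise $\zeta^{2^j\Delta}=-1$ for some $j$, and then $f_j=1$.

For $S\subseteq\{0,\dots,w-1\}$, the function $f_S=\bigoplus_{j\in S}f_j$ has rank at most $\rho$. If some $f_j$ is 1, then exactly $\ell/2$ of the $f_S$ are 1. Therefore $\prod_S\zeta^{f_S}$ equals $1$ if $x=x'$ and $-1$ otherwise.

Apply Lemmas 6.4 and 6.2 to this product, treating $(x,a)$ and $(x',b)$ as the inputs. This gives a second protocol of cost $O(\ell^2\rho^3)$. Tensor each basis vector of the first protocol with the basis that the second protocol assigns to it. The resulting families are orthonormal bases, and a tuple is possible only if it is possible in both protocols. Output one plus the output of the second protocol. ∎

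### 6.3 From equality to a composition formula

*Proof of Theorem 6.1.* For $1\le k\le\ell$, take the protocol of Lemma 6.5 for strings of length $k-1$, with output $F_k$. For $x\in\{0,1\}^\ell$, form a tensor product of $\ell$ bases. Its $k$-th factor is the left basis for the prefix $x_{<k}$ if $x_k=0$, and the right basis for $x_{<k}$ if $x_k=1$.

This gives $2^\ell$ orthonormal bases of one space $\mathbb C^s$. Denote their vectors by $\xi_\omega$, where $\omega=(x,a_1,\dots,a_\ell)$. Over $\mathbb F_2$, define
$$B(\omega,\omega')=\sum_k[x_k=0]\,[x'_k=1]\,F_k(x_{<k},a_k;x'_{<k},a'_k).$$
Write $B(\omega,\omega')=p_\omega\cdot q_{\omega'}$ with $p_\omega,q_\omega\in\mathbb F_2^d$. Both $d$ and $\log s$ are $O(\ell^6w^6)$.

Clearly $B(\omega,\omega)=0$. Suppose that $x\ne x'$ and $\langle\xi_\omega,\xi_{\omega'}\rangle\ne0$. Then $B(\omega,\omega')+B(\omega',\omega)$ counts, modulo 2, the indices $k$ with $x_k\ne x'_k$ and $x_{<k}=x'_{<k}$. There is exactly one such index, so
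$$(p_\omega+p_{\omega'})\cdot(q_\omega+q_{\omega'})=1.\tag{6.1}$$

Define signed permutation matrices on $\mathbb R^{\mathbb F_2^d}$ by $W_{p,q}|u\rangle=(-1)^{q\cdot u}|u+p\rangle$. They satisfy
$$W_{p,q}^\top=(-1)^{p\cdot q}W_{p,q},\qquad W_{p,q}^\top W_{p',q'}=\pm W_{p+p',q+q'}.$$
Put $W_\omega=W_{p_\omega,q_\omega}$. Whenever (6.1) holds, $W_\omega^\top W_{\omega'}$ is antisymmetric.

Regard $\mathbb C^s$ as $\mathbb R^{2s}$, so that $\{\xi_\omega,i\xi_\omega\}$ is a real orthonormal basis for each $x$. Set
$$H(y,z)=\sum_\omega\sum_{t\in\{0,1\}}y_{\omega,t}\,(i^t\xi_\omega)\otimes W_\omega z .$$
In $\|H(y,z)\|^2$, the cross terms with $x=x'$ vanish by orthonormality. Those with $x\ne x'$ vanish by orthogonality or by antisymmetry. Hence $H$ is a composition formula with $d_1=2^\ell\cdot2s$, $\ d_2=2^d$ and $N=2s\cdot2^d$. ∎

## A Matrix representations of cross terms

We prove Theorem 1.4. The polynomial in question is $\langle A(y,z),B(y,z)\rangle$, which is represented by $A^\top B$.

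**Lower bound.** Let $n=k^2$ and identify $\mathbb R^n$ with the $k$-by-$k$ matrices. Take $A(Y,Z)=YZ$ and $B(Y,Z)=(YZ)^\top$. Index the entries of $Y$ by $ij$ and those of $Z$ by $pq$, and use primes for column indices. Then
$$A^\top A=B^\top B=(\delta_{jp}\delta_{j'p'}\delta_{ii'}\delta_{qq'}).$$
Its partial transpose is a permutation matrix, so $\nu(A)=\nu(B)=1$.

Let $C=A^\top B$. We have
$$C=(\delta_{jp}\delta_{j'p'}\delta_{iq'}\delta_{qi'}),\qquad C^\Gamma=(\delta_{jp'}\delta_{j'p}\delta_{iq}\delta_{q'i'}).$$
Since $AA^\top=BB^\top=k\,\mathrm{Id}$, the matrix $C$ has $k^2$ nonzero singular values, all equal to $k$. So does $C^\Gamma$, which arises from $C$ by the relabeling $i\leftrightarrow j$, $p\leftrightarrow q$.

The matrix $D=C+C^\Gamma$ is invariant under transposition and partial transposition. It is therefore a linear combination of matrices $(y\otimes z)(y\otimes z)^\top$. Hence every $M$ that represents the same polynomial as $C$ satisfies
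$$\langle M,D\rangle=\langle C,D\rangle\ge\|C\|_F^2=k^4.$$
The trace norm of $D$ is at most $2k^3$, so $\|M\|\ge k/2$.

**Upper bound.** Take spectral decompositions $S=AA^\top=\sum_\lambda\lambda\Pi_\lambda$ and $S'=BB^\top=\sum_\mu\mu\Pi'_\mu$, including the kernels. Define
$$\Theta=\sum_{\lambda,\mu}\frac{\Pi_\lambda\Pi'_\mu}{1+\lambda\mu/n},\qquad W=S^{1/2}\Theta S'^{1/2}=\frac{\sqrt n}2\sum_{\lambda,\mu>0}\operatorname{sech}\Big(\tfrac12\log\frac{\lambda\mu}n\Big)\Pi_\lambda\Pi'_\mu .$$
The standard identity $\operatorname{sech}(s/2)=\int e^{ist}\operatorname{sech}(\pi t)\,dt$ writes $2W/\sqrt n$ as an average of the contractions $n^{-it}S^{it}S'^{it}$, with powers taken on the supports. So $\|A^\top\Theta B\|=\|W\|\le\sqrt n/2$.

Next, $\mathrm{Id}-\Theta=S^{1/2}WS'^{1/2}/n$. Put $\tilde A=S^{1/2}A$ and $\tilde B=S'^{1/2}B$. Our polynomial is then represented by
$$A^\top\Theta B+\tfrac1n(\tilde A^\top W\tilde B)^\Gamma .$$
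Factor $\sum_{a,b}W_{ab}\tilde A_a\otimes\tilde B_b^\top$ as a block row, times $W\otimes\mathrm{Id}$, times a block column. This gives
$$\|(\tilde A^\top W\tilde B)^\Gamma\|\le\|W\|\,\Big\|\sum_a\tilde A_a\tilde A_a^\top\Big\|^{1/2}\Big\|\sum_b\tilde B_b\tilde B_b^\top\Big\|^{1/2}.$$

The matrix $\sum_a\tilde A_a\tilde A_a^\top$ is the partial trace of $(A^\top A)^2$ over the second factor. Renaming the summation indices shows that it is also the partial trace of $((A^\top A)^\Gamma)^2$. So its norm is at most $n\,\nu(A)^4\le n$, and the same holds for $B$. Both terms of the representation thus have norm at most $\sqrt n/2$. ∎
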